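# The Price of Factorized Regularizers in Meta-Learning with Product Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based meta-learning stores prior knowledge in a regularizer shared across tasks, which for scalability is usually a sum of per-coordinate terms. This paper bounds the statistical cost of that restriction when the $d$ task parameters are independent under the prior and the task-level problem is solved globally. The benchmark is a bound $h\ge1$ on the information that $n$ training examples carry about the task, so that $h/n$ bounds the averaged Bayes learning curve.

For linear and additive regression with Gaussian noise, the cost is dimension-free. Every product prior admits a random factorized regularizer that attains the oracle inequality of exponential weighting up to a universal constant, for every design and every target. Its Hellinger risk on fresh inputs is $O((h/n)\log(e+n/h))$ for every input distribution.

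For arbitrary models and likelihoods, a factorized regularizer attains Hellinger risk $(h+2\sqrt{dh})/n$. The square-root term is unavoidable: when $d\gg h$ and $n\ge\sqrt{dh}$, there is a model on which every factorized regularizer has risk $\Omega(\sqrt{dh}/n)$, while an unrestricted one has risk $O(h/n)$. Finally, convex regularizers, and regularizers that apply the same function to every coordinate of a box, can lose a polynomial factor in $d$ even in linear regression.

## 1 Introduction

Learning from a few examples requires a prior. Optimization-based meta-learning represents the prior by a regularizer, and solves each new task by minimizing the training loss plus that regularizer. Because models have many parameters, the regularizer is commonly factorized across coordinates.

MetaProxNet (Zhang & Giannakis, 2024) is a particularly flexible method of this kind. It learns a separate, possibly non-convex, proximal map for each coordinate. Its analysis assumes that the optimal regularizer factorizes (their Assumption 3.1), and shows that piecewise linear functions approximate the corresponding proximal operator. This leaves open the question on which the approach rests: *how well does the best factorized regularizer learn?*

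If the task parameters are dependent, factorization can clearly fail. The question is subtle when they are independent. The negative log-prior then factorizes, but it may be a poor regularizer. Bayesian inference favors a prediction supported by many parameter vectors, whereas a minimizer sees only the best single vector. Regularizers that reproduce Bayes estimators are known for a fixed measurement matrix (Gribonval & Machart, 2013), and asymptotically for certain random designs (Advani & Ganguli, 2016; Celentano & Montanari, 2022). They depend on the design or its distribution, which in meta-learning may change from task to task.

This paper answers the question for every product prior, including sparse, multimodal, asymmetric and heavy-tailed ones. There are four contributions.

i) For additive models with Gaussian noise, factorized penalized least squares matches the risk bound of exponential weighting up to a universal constant. No condition is placed on the design, the target, or the marginals of the prior (Theorem 3.1). The guarantee extends to fresh inputs with a logarithmic factor that does not involve $d$ (Theorem 3.2).

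ii) For arbitrary models, factorization replaces the information $h$ by at most $h+2\sqrt{dh}$ (Theorem 3.3).

iii) The term $\sqrt{dh}$ is necessary in the worst case, even if the regularizer is chosen with full knowledge of the task distribution (Theorem 3.4).

iv) Two freedoms offered by MetaProxNet, namely non-convexity and coordinate-specific functions, are both necessary for i) (Proposition 4.1).

The results concern global minimizers and the best regularizer for a task distribution. They make no claim about computation or the number of meta-training tasks.

## 2 Problem setup

The parameter $\theta=(\theta_1,\dots,\theta_d)$ lies in a product of standard Borel spaces. A factor is usually one weight, but it may be a whole layer. Taking $d=1$ imposes no restriction on the prior or the regularizer.

**Assumption 2.1.** The prior is a product measure, $\pi=\pi_1\otimes\cdots\otimes\pi_d$.

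A task consists of $\theta\sim\pi$ and an input distribution $P$, drawn independently of $\theta$. Its training set $\mathcal D$ contains $n$ i.i.d. pairs with $x_j\sim P$ and $y_j\sim p_\theta(\cdot\mid x_j)$. The base-learner returns

$$
\hat\theta\in\operatorname*{argmin}_{\theta'}\ \mathcal L(\theta';\mathcal D)+\mathcal R(\theta'),\qquad 
\mathcal L(\theta';\mathcal D):=-\sum_{j=1}^n\log p_{\theta'}(y_j\mid x_j). \tag{1}
$$

The regularizer $\mathcal R$ is the same for all tasks and may take the value $+\infty$. It is *factorized* if $\mathcal R(\theta)=\sum_i\mathcal R_i(\theta_i)$. When minimizers are not unique, upper bounds hold for the worst one and lower bounds for the best one.

Performance on fresh inputs is measured by the Hellinger risk

$$
\mathrm{Risk}(\mathcal R):=\mathbb E\big[1-\mathrm{Aff}(\theta,\hat\theta)\big],\qquad 
\mathrm{Aff}(\theta,\theta'):=\iint\sqrt{p_\theta(y\mid x)\,p_{\theta'}(y\mid x)}\,dy\,P(dx).
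$$

The benchmark is the mutual information $I_n:=I(\theta;\mathcal D\mid P)$, in nats. By the chain rule, $I_n/n$ is the excess log-loss of the Bayes predictor, averaged over $0,\dots,n-1$ shots. It can exceed the Bayes risk at exactly $n$ shots, with which no comparison is claimed.

A model is *additive* if

$$
y=f_\theta(x)+\mathcal N(0,1),\qquad f_\theta(x)=\sum_{i=1}^d\varphi_i(\theta_i,x),
$$

for arbitrary measurable $\varphi_i$. This includes linear regression on any fixed features.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $C,C_0,c_0>0$ are universal constants whose values may differ between statements.

## 3 Factorized regularizers and their risk

### 3.1 Prior representation via random lists

Independently for each $i$, draw i.i.d. values $\xi_{i1},\xi_{i2},\ldots\sim\pi_i$ and the arrival times $T_{i1}<T_{i2}<\cdots$ of a unit-rate Poisson process. Define

$$
c_{ij}:=\log\frac{T_{ij}}{T_{i1}},\qquad 
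c(\theta):=\sum_{i=1}^d\min\{c_{ij}:\xi_{ij}=\theta_i\},\qquad 
\mathcal R_\lambda:=\lambda c, \tag{2}
$$

with $\min\emptyset=+\infty$. This is the coordinatewise Gumbel perturbation of Papandreou & Yuille (2011) and Hazan & Jaakkola (2012), written in Poisson form. If $\pi_i$ is supported on $q$ real numbers, the $i$-th proximal map is a nondecreasing staircase with at most $q$ levels.

The regularizer is drawn once and shared by all tasks. Its law depends only on $\pi$ and $\lambda$. Upper bounds below are averaged over this draw. Hence, for any given task distribution, some *deterministic* factorized regularizer satisfies them.

### 3.2 Dimension-free bounds for additive models

First fix the inputs $x_1,\dots,x_n$, and let $\mathbf f(\theta):=(f_\theta(x_j))_{j\le n}$. For $\mathbf z\in\mathbb R^n$, define

$$
\mathcal B(\mathbf z):=-\log\int e^{-\|\mathbf f(\theta)-\mathbf z\|^2/2}\,\pi(d\theta)
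=\inf_q\Big\{\tfrac12\mathbb E_{q}\|\mathbf f(\theta)-\mathbf z\|^2+\mathrm{KL}(q\|\pi)\Big\}.
$$

The infimum is over all probability measures $q$, including those that do not factorize. Exponential weighting, which integrates over the entire parameter space, has squared error at most $4\mathcal B(\math z)$ (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008). The first theorem shows that minimization with a factorized penalty achieves the same order.

**Theorem 3.1** (Additive models, fixed inputs). *Consider an additive model under Assumption 2.1. For any inputs and any $\mathbf z\in\mathbb R^n$, let $\mathbf y=\mathbf z+\mathbf w$ with $\mathbf w\sim\mathcal N(0,\mathbf I_n)$. Then (1) with $\mathcal R=\mathcal R_5$ satisfies*

$$
\mathbb E\big[\|\mathbf f(\hat\theta)-\mathbf z\|^2+4c(\hat\theta)\big]\le700\,\mathcal B(\mathbf z). \tag{3}
$$

*If $\mathbf z=\mathbf f(\theta)$ with $\theta\sim\pi$, the left side is at most $2800\,I(\theta;\mathbf y)$.*

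The target need not belong to the model, and the prior need not have any moments. The constants have not been optimized.

**Theorem 3.2** (Additive models, fresh inputs). *Consider an additive model under Assumption 2.1, with any law of $P$. If $h\ge\max\{1,I_n\}$, then*

$$
\mathbb E\,\mathrm{Risk}(\mathcal R_5)\le C\,\frac hn\log\Big(e+\frac nh\Big).
$$

Counting parameter vectors cannot give these results, since it only shows that about $e^{k+2\sqrt{dk}}$ or fewer have cost at most $k$. The proof instead uses anti-concentration of sums of independent vectors. Outside a subspace of dimension $O(\mathcal B)$, the expected number of coordinates whose resampling moves the predictions substantially is $O(\mathcal B)$. The remaining moves have expected total squared length $O(\mathcal B)$. The subspace, the large moves and the small moves are then handled separately.

### 3.3 Tight bounds for arbitrary models

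Without additivity the dimension reappears, but only through its geometric mean with the information.

**Theorem 3.3** (Model-agnostic upper bound). *Under Assumption 2.1, consider any likelihood and any law of $P$ with $I_n\le h$, where $h>0$. For $\lambda=2+2\sqrt{d/h}$,*

$$
\mathbb E\,\mathrm{Risk}(\mathcal R_\lambda)\le\frac{h+2\sqrt{dh}}{n}.
$$

**Theorem 3.4** (Matching lower bound). *Let $h\ge1$, $d\ge C_0h$ and $n\ge\sqrt{dh}$ be integers, and let $\pi$ be uniform on $\{\pm1\}^d$. There are a regression model with $|f_\theta|\le1$ and unit Gaussian noise, and a law of $P$, such that $I_n\le2h$ and*

$$
\inf_{\mathcal R\ \mathrm{factorized}}\mathrm{Risk}(\mathcal R)\ge c_0\frac{\sqrt{dh}}n,
\qquad
\inf_{\mathcal R}\mathrm{Risk}(\mathcal R)\le\frac{5h}{n}.
$$

Thus a prior can factorize exactly while every near-optimal regularizer fails to factorize. For $h\ll d$, the worst-case price of factorization, relative to the benchmark $h/n$, is $\Theta(\sqrt{d/h})$. Theorem 3.4 also applies to real parameters: let the model depend on their signs, and minimize each $\mathcal R_i$ over the two half-lines.

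## 4 Ablations

This section removes one ingredient of Theorem 3.1 at a time. Consider linear regression $\mathbf y=\mathbf X\theta+\mathbf w$, where $\mathbf X$ varies across tasks independently of $\theta$. Write

$$
\mathrm{Err}(\mathcal R):=\mathbb E\|\mathbf X(\hat\theta-\theta)\|^2 .
$$

Assumption 2.1 cannot be dropped. If $\theta=\pm(1,\dots,1)$ with equal probabilities and $\mathbf X=\mathbf I_d$, the information is at most $\log2$. A factorized regularizer estimates $\theta_i$ from $y_i$ alone, so its error is $\Omega(d)$.

The form of the regularizer matters as well.

**Proposition 4.1** (Convex and coordinate-shared regularizers). *Let $d\ge C_0$. For each statement below, there are an i.i.d. Bernoulli prior and a law of $\mathbf X$, with $I(\theta;\mathbf y\mid\mathbf X)\le1+\log d$, for which it holds.*

*(a) Every proper lower semicontinuous convex $\mathcal R$ on $\mathbb R^d$, factorized or not, has $\mathrm{Err}(\mathcal R)\ge c_0d$.*

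*(b) Every $\mathcal R(\theta)=\sum_i\rho(\theta_i)$ on $[0,1]^d$, with one proper lower semicontinuous $\rho$, has $\mathrm{Err}(\mathcal R)\ge c_0d^{1/3}/\log d$.*

In both cases Theorem 3.1 gives a factorized regularizer with error $O(\log d)$. Part (b) covers the true negative log-prior. It also shows that identically distributed coordinates can require different proximal maps.

## 5 Conclusions and outlook

Under a product prior, factorized regularizers attain the Bayesian information bound for additive Gaussian models, up to a constant on fixed inputs and a dimension-free logarithm on fresh ones. For arbitrary models, the worst-case overhead when $h\ll d$ is of order $\sqrt{dh}$.

The model in the lower bound is constructed for that purpose, so it does not show that a particular neural architecture pays this price. Open directions include i) locating standard architectures between the two rates; ii) removing the logarithm in Theorem 3.2; and iii) determining when a few unrolled steps retain these guarantees.

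## A Preliminaries

The following published results will be used.

**(T1)** (Maurey, 1991). If $g$ is convex and $\varepsilon$ is uniform on $\{\pm1\}^d$, then
$$\mathbb E e^{-g(\varepsilon)}\cdot\mathbb E\exp\inf_u\{g(u)+\|u-\varepsilon\|^2/16\}\le1.$$

**(T2)** (Boucheron, Lugosi & Massart, 2000). Let $F\ge0$ be a function of independent variables, and let $F_i$ not depend on the $i$-th one. If $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$, then $\log\mathbb Ee^{tF}\le(e^t-1)\mathbb EF$ for all real $t$.

**(T3)** (Vitale, 1996; Bobkov & Götze, 1999). For standard Gaussian $\mathbf w$ and countably many pairs $(\mathbf v_\alpha,b_\alpha)$,
$$
\log\mathbb E\exp\sup_\alpha\{\langle\mathbf w,\mathbf v_\alpha\rangle-\tfrac12\|\mathbf v_\alpha\|^2-b_\alpha\}
\le\mathbb E\sup_\alpha\{\langle\mathbf w,\mathbf v_\alpha\rangle-b_\alpha\}.
$$
This follows by applying $\mathbb E\exp\inf_u\{g(u)+\|u-\mathbf w\|^2/2\}\le e^{\mathbb Eg(\mathbf w)}$ to a supremum of affine functions.

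**(T4)** (Sudakov's inequality; see Ledoux & Talagrand, 1991). If $\mathbb E\sup_{\mathbf v\in V}\langle\mathbf w,\mathbf v\rangle\le a$ with $a>0$, then $V$ is covered by at most $e^{Ca}$ balls of radius $\sqrt a$.

**(T5)** (Haussler, 1995). A class of $[0,1]$-valued functions with pseudo-dimension at most $m$ has an $\epsilon$-cover of size at most $e(m+1)(2e/\epsilon)^m$ in $L^1$ of any probability measure.

**(T6)** (Haussler & Opper, 1997). For independent $\theta,\theta'\sim\pi$ and $\mathbf y\sim p_\theta$,
$$I(\theta;\mathbf y)\ge-\mathbb E_\theta\log\mathbb E_{\theta'}\int\sqrt{p_\theta p_{\theta'}}.$$

It is convenient to index parameters by tuples $J=(j_1,\dots,j_d)\in\mathbb N^d$. Put $\xi_J:=(\xi_{ij_i})_i$ and $c(J):=\sum_ic_{ij_i}$. Almost surely, only finitely many tuples have cost below any given level. A minimizer $\hat\theta$ will be represented by a cheapest tuple $\hat J$.

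Part (b) of the next lemma is the partition-function bound of Hazan & Jaakkola (2012).

**Lemma A.1.** *(a) The points $\{c_{ij}:j\ge2\}$ have mean measure $e^t\,dt$ on $(0,\infty)$.*

*(b) For every $\lambda>0$, probability measure $q$, and $q$-integrable $g$,*
$$
\mathbb E\inf_J\{g(\xi_J)+\lambda c(J)\}\le\mathbb E_qg+\lambda\,\mathrm{KL}(q\|\pi).
$$

*Proof.* Given $T_{i1}$, the ratios $T_{ij}/T_{i1}$ with $j\ge2$ form a Poisson process of rate $T_{i1}$ on $(1,\infty)$. Since $\mathbb ET_{i1}=1$, taking logarithms gives (a).

For (b), first let $g$ be bounded below. When $d=1$, the variable $\min_jT_{1j}e^{g(\xi_{1j})/\lambda}$ is exponential with rate $\int e^{-g/\lambda}d\pi_1$. The expectation in (b) therefore equals $-\lambda\log\int e^{-g/\lambda}d\pi_1$.

For general $d$, move the expectation over the last list inside the infimum over the other indices. This can only increase the value. Applying the case $d=1$ and iterating gives the upper bound $-\lambda\log\int e^{-g/\lambda}d\pi$. The Gibbs variational principle then gives (b).

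If $g$ is not bounded below, apply this to $\max\{g,-N\}$ and let $N\to\infty$. ∎

## B Proof of Theorem 3.1

Write $\mathbf f(\theta)=\sum_i\boldsymbol\varphi_i(\theta_i)$. For independent $\theta,\theta'\sim\pi$, define

$$
\Delta_i:=\boldsymbol\varphi_i(\theta_i')-\boldsymbol\varphi_i(\theta_i),\quad 
\mathbf K:=\sum_i\Delta_i\Delta_i^\top,\quad 
F(\mathbf K):=\operatorname{tr}\big[\mathbf K(\mathbf I+\mathbf K)^{-1}\big],\quad 
r:=\mathbb EF(\mathbf K).
$$

Let $\mathbf K_{-i}$ omit the $i$-th summand. The first lemma bounds the effective dimension $r$ by the benchmark at *every* target.

**Lemma B.1** (Anti-concentration). *For every $\mathbf z$, it holds that $r\le17\,\mathcal B(\mathbf z)$.*

*Proof.* Let $\mathbf A:=[\Delta_1,\dots,\Delta_d]$. Choosing $\theta_i$ or $\theta_i'$ according to independent fair signs $\varepsilon_i$ produces a sample from $\pi$. Given $(\theta,\theta')$, its prediction error is $\mathbf v=\mathbf A\varepsilon/2-\mathbf z'$ for a fixed vector $\mathbf z'$.

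Apply (T1) to $g(u)=\frac12\|\mathbf Au/2-\mathbf z'\|^2$. The infimum in (T1) equals $\frac12\mathbf v^\top(\mathbf I+2\mathbf K)^{-1}\mathbf v$. Its mean over $\varepsilon$ is at least

$$
\tfrac18\operatorname{tr}\big[\mathbf K(\mathbf I+2\mathbf K)^{-1}\big]\ge F(\mathbf K)/16 .
$$

By Jensen's inequality, and after averaging over $(\theta,\theta')$,

$$
e^{-\mathcal B(\mathbf z)}\le\mathbb Ee^{-F(\mathbf K)/16}.
$$

Next let $\mathbf G:=(\mathbf I+\mathbf A^\top\mathbf A)^{-1}$, so that $F(\mathbf K)=\sum_i(1-G_{ii})$. The block inversion formula gives

$$
F(\mathbf K)-F(\mathbf K_{-i})=1-\frac{(\mathbf G^2)_{ii}}{G_{ii}}\in[0,\,1-G_{ii}],
$$

because $G_{ii}^2\le(\mathbf G^2)_{ii}\le G_{ii}$. The $\Delta_i$ are independent, so (T2) applies. It yields $\mathcal B(\mathbf z)\ge(1-e^{-1/16})r\ge r/17$. ∎

**Lemma B.2** (Removing a subspace). *There is a random subspace $U\subseteq\mathbb R^n$, independent of the $\Delta_i$, the lists and the noise, such that the projection $\mathbf Q$ onto $U^\perp$ satisfies*

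$$
\mathbb E\dim U+\sum_i\mathbb E\min\{1,\|\mathbf Q\Delta_i\|^2\}\le5r.
$$

*Proof.* Let $\mathbf K'$ be an independent copy of $\mathbf K$, and let $U$ be spanned by its eigenvectors with eigenvalue greater than one. Then $\dim U\le2F(\mathbf K')$, and

$$
\mathbf Q\preceq2(\mathbf I+\mathbf K')^{-1}\preceq2(\mathbf I+\mathbf K'_{-i})^{-1}.
$$

Put $a_i:=\Delta_i^\top(\mathbf I+\mathbf K_{-i})^{-1}\Delta_i$. The pairs $(\Delta_i,\mathbf K'_{-i})$ and $(\Delta_i,\mathbf K_{-i})$ have the same law, so

$$
\mathbb E\min\{1,\|\mathbf Q\Delta_i\|^2\}\le\mathbb E\min\{1,2a_i\}\le3\,\mathbb E\frac{a_i}{1+a_i}.
$$

By the Sherman–Morrison formula, $a_i/(1+a_i)=\Delta_i^\top(\mathbf I+\mathbf K)^{-1}\Delta_i$. These terms sum to $F(\mathbf K)$. ∎

Define the projected moves

$$
\mathbf v_{ij}:=\mathbf Q\big(\boldsymbol\varphi_i(\xi_{ij})-\boldsymbol\varphi_i(\xi_{i1})\big).
$$

Call $(i,j)$ *large* if $\|\mathbf v_{ij}\|>1$, and *small* otherwise. For a tuple $J$, let $\mathbf b(J)$ and $\mathbf s(J)$ be the sums of its large and small moves. With $\mathbf 1:=(1,\dots,1)$,

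$$
\mathbf Q\mathbf f(\xi_J)=\mathbf Q\mathbf f(\xi_{\mathbf 1})+\mathbf b(J)+\mathbf s(J). \tag{4}
$$

Let $J^{\rm b}$ be obtained from $J$ by resetting its small entries to $1$, and $J^{\rm s}$ by resetting its large entries. Then $\mathbf b(J)=\mathbf b(J^{\rm b})$, $\mathbf s(J)=\mathbf s(J^{\rm s})$, and $c(J)=c(J^{\rm b})+c(J^{\rm s})$. Denote the set of all tuples $J^{\rm b}$ by $\mathcal J$.

**Lemma B.3** (Complexity of the moves). *Define the nonnegative variables*

$$
W_{\rm s}:=\mathbb E_{\mathbf w}\sup_J\{\langle\mathbf w,\mathbf s(J)\rangle-c(J)\},\qquad 
W_{\rm b}:=\log\sum_{J\in\mathcal J}e^{-2c(J)},
$$

*and $W:=\dim U+W_{\rm s}+W_{\rm b}$. Then $\mathbb EW\le5r$.*

*Proof.* Given $U$, each $\mathbf v_{ij}$ with $j\ge2$ has the law of $\mathbf Q\Delta_i$ and is independent of the arrival times. Maximizing one coordinate at a time gives

$$
W_{\rm s}\le\sum_i\sum_{j\ge2,\ (i,j)\ \rm small}\mathbb E_{\mathbf w}\big(\langle\mathbf w,\mathbf v_{ij}\rangle-c_{ij}\big)_+.
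$$

If $\gamma\sim\mathcal N(0,v^2)$ with $v^2\le1$, then

$$
\mathbb E\int_0^\infty(\gamma-t)_+e^t\,dt\le\mathbb E(e^\gamma-1-\gamma)=e^{v^2/2}-1\le v^2.
$$

Lemma A.1(a) therefore implies $\mathbb EW_{\rm s}\le\sum_i\mathbb E\big[\|\mathbf Q\Delta_i\|^2\,1\{\|\mathbf Q\Delta_i\|\le1\}\big]$.

The sum defining $W_{\rm b}$ factorizes over coordinates, so $W_{\rm b}\le\sum_{(i,j)\ \rm large}e^{-2c_{ij}}$. Since $\int_0^\infty e^{-2t}e^t\,dt=1$, it follows that $\mathbb EW_{\rm b}\le\sum_i\mathbb P(\|\mathbf Q\Delta_i\|>1)$. Lemma B.2 completes the proof. ∎

*Proof of Theorem 3.1.* Let $\mathbf e_J:=\mathbf f(\xi_J)-\mathbf z$. Condition on the lists and on $U$.

Among tuples with a given large part $J^{\rm b}$, identity (4) shows that $\mathbf Q\mathbf e_J$ is a fixed vector plus $\mathbf s(J^{\rm s})$. Apply (T3) to the pairs $(\mathbf Q\mathbf e_J/2,\ 2c(J^{\rm s}))$. The fixed vector contributes zero to the right side of (T3), which is therefore at most $W_{\rm s}/2$. Summing over large parts with weights $e^{-2c(J^{\rm b})}$ gives

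$$
\mathbb E_{\mathbf w}\exp\sup_J\Big\{\tfrac12\langle\mathbf w,\mathbf Q\mathbf e_J\rangle-\tfrac18\|\mathbf Q\mathbf e_J\|^2-2c(J)\Big\}\le e^{W_{\rm s}/2+W_{\rm b}}.
$$

For the component in $U$, one has $\mathbb E_{\mathbf w}\sup_{\mathbf u\in U}\{\langle\mathbf w,\mathbf u\rangle-\|\mathbf u\|^2/4\}=\dim U$. Jensen's inequality and Lemma B.3 now yield

$$
\mathbb E\sup_J\Big\{\langle\mathbf w,\mathbf e_J\rangle-\tfrac14\|\mathbf e_J\|^2-4c(J)\Big\}\le2\,\mathbb EW\le10r. \tag{5}
$$

Up to a term independent of $J$, the objective in (1) is

$$
\Phi(J):=\tfrac12\|\mathbf e_J\|^2-\langle\mathbf w,\mathbf e_J\rangle+5c(J).
$$

Compare $\hat J$ with a minimizer of $\frac12\|\mathbf e_J\|^2+5c(J)$, which is independent of $\mathbf w$. Lemma A.1(b) gives $\mathbb E\Phi(\hat J)\le5\mathcal B(\mathbf z)$. Adding (5) and using Lemma B.1,

$$
\mathbb E\big[\tfrac14\|\mathbf e_{\hat J}\|^2+c(\hat J)\big]\le5\mathcal B(\mathbf z)+10r\le175\,\mathcal B(\mathbf z).
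$$

This proves (3).

For the last assertion, the affinity of two unit-covariance Gaussians whose means are at distance $\delta$ is $e^{-\delta^2/8}$. Jensen's inequality gives $\mathbb Ee^{-\delta^2/2}\ge(\mathbb Ee^{-\delta^2/8})^4$. Hence (T6) implies

$$
\mathbb E_\theta\,\mathcal B(\mathbf f(\theta))\le4I(\theta;\mathbf y). \tag{6}
$$

Averaging (3) over $\theta$ completes the proof. ∎

## C Proof of Theorem 3.2

Draw a task and $2n$ inputs from its distribution $P$. For each $j\le n$, an independent fair coin assigns one of $x_j,x_{n+j}$ to training and the other to validation.

Apply Lemmas B.2 and B.3 to all $2n$ inputs. The resulting $U$ and $W$ do not depend on the coins. Let $\mathbf e_J:=\mathbf f(\xi_J)-\mathbf f(\theta)\in\mathbb R^{2n}$ and $m:=\dim U$.

The function $F$ is concave and invariant under orthogonal conjugation. It therefore cannot decrease when the two off-diagonal $n\times n$ blocks of $\mathbf K$ are set to zero. Thus $r$ is at most the sum of the effective dimensions of the two halves. Lemma B.1 and (6) give

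$$
\mathbb Em\le\mathbb EW\le Ch. \tag{7}
$$

**Covering the predictions.** Fix an integer $k\ge1$ and consider tuples with $c(J)\le k$. They have at most $e^{W+2k}$ distinct large parts. Their vectors $\mathbf s(J)$ have Gaussian width at most $W+k$. By (4) and (T4), there are at most $e^{C(W+k)}$ translates of $U$ such that each $\mathbf e_J$ is within distance $\sqrt{W+k}$ of one of them.

Let $\kappa$ clip each entry of a vector to $[-1,1]$. The image under $\kappa$ of a translate of $U$ has pseudo-dimension at most $m$. Rescale to $[0,1]$ and apply (T5) with $\epsilon=m/(8n)$. This gives a Euclidean cover of radius $\sqrt m$ and log-cardinality at most $C\Lambda(m)$, where

$$
\Lambda(m):=m\log(e+n/m),\qquad\Lambda(0):=0 .
$$

When $m=0$, the image is a single point.

Since $\kappa$ is $1$-Lipschitz and $m\le W$, there is a finite set $\mathcal G_k\subset[-1,1]^{2n}$, not depending on the coins, such that

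$$
\log|\mathcal G_k|\le C(W+k+\Lambda(m)),\qquad 
\min_{\mathbf g\in\mathcal G_k}\|\kappa(\mathbf e_J)-\mathbf g\|^2\le4(W+k)\quad\text{if }c(J)\le k. \tag{8}
$$

**Comparing the two halves.** Define $D(\mathbf g):=\|\mathbf g\|_{\rm val}^2-3\|\mathbf g\|_{\rm trn}^2$, where the subscripts restrict the entries. With $a=g_j^2$ and $b=g_{n+j}^2$, pair $j$ contributes $\pm2(a-b)-(a+b)$.

For $a,b\in[0,1]$, one has $\cosh(a-b)\le e^{(a+b)/2}$. Hence $e^{D(\mathbf g)/2}$ has mean at most one over the coins. It follows that

$$
\Xi:=\Big(2\log\sum_{k\ge1}\frac{e^{-k}}{|\mathcal G_k|}\sum_{\mathbf g\in\mathcal G_k}e^{D(\mathbf g)/2}\Big)_+
$$

satisfies $\mathbb P(\Xi>t)\le e^{-t/2}$, so $\mathbb E\Xi\le2$. Moreover, $D(\mathbf g)\le\Xi+2k+2\log|\mathcal G_k|$ simultaneously for all $k$ and $\mathbf g\in\mathcal G_k$.

Take $k=\lfloor c(\hat J)\rfloor+1$, and approximate $\kappa(\mathbf e_{\hat J})$ as in (8). Using the triangle inequality on each half,

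$$
\|\kappa(\mathbf e_{\hat J})\|_{\rm val}^2\le12\|\mathbf e_{\hat J}\|_{\rm trn}^2+2\Xi+C\big(W+c(\hat J)+1+\Lambda(m)\big).
$$

The function $\Lambda$ is concave and increasing. Theorem 3.1 and (7) therefore bound the expectation of the right side by $C\Lambda(h)$.

Given the task, the validation inputs are independent of $\hat\theta$. Since $1-e^{-u^2/8}\le\min\{1,u^2\}$, the expectation of the left side is at least $n\,\mathbb E\,\mathrm{Risk}(\mathcal R_5)$. ∎

## D Proof of Theorem 3.3

The proof combines Lemma A.1 with the two-part coding argument of Barron & Cover (1991), in the form used by Zhang (2006).

Put $t:=\sqrt{d/h}$, so that $\lambda=2(1+t)$. Define

$$
g(\theta'):=\mathcal L(\theta';\mathcal D)-\mathcal L(\theta;\mathcal D),\qquad 
\Phi(J):=g(\xi_J)+\lambda c(J).
$$

Let $q$ be the posterior and $\theta'\sim q$. Then

$$
g(\theta')=\log\frac{dq}{d\pi}(\theta)-\log\frac{dq}{d\pi}(\theta').
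$$

Both terms are integrable with mean $I_n$, so $\mathbb Eg(\theta')=0$. Applying Lemma A.1(b) conditionally on the task and its data gives

$$
\mathbb E\inf_J\Phi(J)\le\lambda I_n. \tag{9}
$$

Let $S:=\sum_Je^{-(1+t)c(J)}$. By Lemma A.1(a), $\mathbb ES=(1+1/t)^d$, and hence $\mathbb E\log S\le d/t$.

Given the task and the lists, $\mathbb E_{\mathcal D}e^{-g(\xi_J)/2}=\mathrm{Aff}(\theta,\xi_J)^n$. Tuples with zero affinity have infinite loss almost surely and can be omitted. Therefore

$$
\mathbb E_{\mathcal D}\sum_J\frac{e^{-\Phi(J)/2}}{\mathrm{Aff}(\theta,\xi_J)^n}\le S .
$$

In particular, $\sum_Je^{-\Phi(J)/2}$ is finite almost surely. Together with (9), this shows that a minimizer exists. Keeping only the term $\hat J$ and applying Jensen's inequality,

$$
\mathbb E\big[-n\log\mathrm{Aff}(\theta,\hat\theta)\big]\le\tfrac12\mathbb E\Phi(\hat J)+\mathbb E\log S\le(1+t)h+\frac dt=h+2\sqrt{dh}.
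$$

The claim follows from $1-a\le-\log a$. ∎

## E Proof of Theorem 3.4

**The model.** Let $b$ be the largest odd integer not exceeding $d/h$. Choose disjoint blocks $G_1,\dots,G_h$ of $b$ coordinates each, and put

$$
M:=\frac{h\sqrt b}{100},\qquad m:=\Big\lfloor\frac M4\Big\rfloor,\qquad\eta:=\frac M{4n}.
$$

Thus $M\asymp\sqrt{dh}$ and $\eta\le1$.

A *random parity* is a function $\chi(\theta)=\epsilon\prod_{i\in A}\theta_i$, where the sign $\epsilon$ and the subset $A$ are uniform and independent. Its values at distinct points are pairwise independent fair signs.

The distribution $P$ is specified by a *context*, consisting of a uniform $\mathbf u\in\{\pm1\}^d$ and $m$ independent random parities. Call $\theta$ *switched* if all $m$ parities equal one at $\theta$. Define

$$
a_k(\theta):=\operatorname{sign}\sum_{i\in G_k}u_i\theta_i .
$$

With probability $1-\eta$, an input is blank and $f_\theta(x)=0$. Otherwise it is *informative*: it contains the context, a uniform index $k\le h$, and a fresh random parity $\chi$. In that case

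$$
f_\theta(x):=\begin{cases}\chi(\theta),&\theta\text{ is switched},\\ a_k(\theta),&\text{otherwise.}\end{cases}
$$

Given $P$, the function $f_\theta$ is determined by the $h$ signs $a_k(\theta)$, the switch indicator, and, if switched, $\theta$ itself. For sufficiently large $C_0$,

$$
I_n\le(h+1+2^{-m}d)\log2\le2h .
$$

Treating $\theta$ as a single factor in Theorem 3.3 gives an unrestricted regularizer with risk at most $(2h+2\sqrt{2h})/n\le5h/n$.

**Locating the minimizers.** Fix a factorized $\mathcal R$ that is not identically infinite, and let $\theta^0$ minimize it coordinatewise.

For informative inputs, define $\tilde y_j:=a_{k_j}(\theta)+w_j$. These are the actual labels unless $\theta$ is switched. Let

$$
\tilde{\mathcal L}(\theta'):=\tfrac12\sum_{j\ \rm informative}\big(\tilde y_j-a_{k_j}(\theta')\big)^2 .
$$

Among the minimizers of $\tilde{\mathcal L}+\mathcal R$, let $\theta^1$ be farthest from $\theta^0$ in Hamming distance. Neither $\theta^1$ nor the $\tilde y_j$ depend on any parity.

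As $d/h\to\infty$, each of the following events has probability tending to one, uniformly in $\mathcal R$, $h$ and $n$.

1. Neither $\theta$ nor $\theta^1$ is switched. The failure probability is at most $2^{1-m}$.
2. The number $N$ of informative inputs is at most $M/2$. Indeed, $N$ is binomial with mean $M/4$.
3. Two inputs with $k_j=1$ have labels $\tilde y_j$ of opposite signs. The number of such inputs is binomial with mean $\sqrt b/400$, and each sign has probability bounded below.
4. If $\theta^1$ is at distance at least $M$ from $\theta^0$, the subcube between them contains a switched point $\theta^2$ that predicts $\operatorname{sign}\tilde y_j$ on every informative input.

To verify event 4, condition on everything except the parities. The subcube has at least $2^M$ points. Each meets the $m+N$ parity conditions with probability $2^{-m-N}$, and these events are pairwise independent. On event 2, Chebyshev's inequality bounds the failure probability by $2^{m+N-M}\le2^{-M/4}$.

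On these four events, every minimizer $\hat\theta$ of (1) is either switched or within distance $M$ of $\theta^0$. There are two cases.

*Case i): $\theta^1$ is at distance at least $M$.* Factorization gives $\mathcal R(\theta^2)\le\mathcal R(\theta^1)$. By event 3, $\theta^2$ has strictly smaller loss than $\theta^1$. Since $\theta^1$ is optimal among unswitched points, every minimizer is switched.

*Case ii): $\theta^1$ is at distance less than $M$.* Since $\theta^1$ is unswitched, any unswitched minimizer of (1) also minimizes $\tilde{\mathcal L}+\mathcal R$. It is therefore no farther from $\theta^0$ than $\theta^1$.

**Bounding the risk.** Call block $k$ *hard* if

$$
\Big|\sum_{i\in G_k}u_i\theta_i^0\Big|\ge\frac{\sqrt b}2
\quad\text{and}\quad a_k(\theta)\ne a_k(\theta^0).
$$

The first condition has probability at least $3/16$ by the Paley–Zygmund inequality. Given $\mathbf u$, the second has probability $1/2$. Thus the number $H$ of hard blocks satisfies $\mathbb EH\ge3h/32$.

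Correcting a hard block requires at least $\sqrt b/4$ changes to $\theta^0$. A point within distance $M$ therefore corrects at most $4M/\sqrt b=h/25$ hard blocks. A switched point disagrees with an unswitched $\theta$ on exactly half of the fresh informative inputs.

On the four events, the conditional disagreement probability is consequently at least $\frac12(H/h-1/25)$. Its overall expectation is at least

$$
\tfrac12\big(\tfrac3{32}-\tfrac1{25}\big)-o(1)\ge\tfrac1{50}
$$

when $C_0$ is large. Each disagreement contributes $1-e^{-1/2}$ to the Hellinger loss. Hence

$$
\mathrm{Risk}(\mathcal R)\ge\frac{(1-e^{-1/2})\eta}{50}\ge c_0\frac{\sqrt{dh}}n. \qquad ∎
$$

## F Proof of Proposition 4.1

**Part (a).** Let the coordinates be $\mathrm{Bernoulli}(1/d)$. Let $\mathbf X$ equal $d\,\mathbf I_d$ or $d^4\mathbf I_d$ with equal probabilities. The information is at most the entropy of $\theta$, which is at most $1+\log d$.

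Suppose that $\mathrm{Err}(\mathcal R)\le\epsilon d$ for a small constant $\epsilon$. Let $\mathbf u_i$ be the $i$-th standard basis vector, and let $\mathbf p_i$ be the mean estimate when $\mathbf X=d\,\mathbf I_d$ and $\theta=\mathbf u_i$. Let $\mathbf a=\mathbf a(\mathbf w)$ be the estimate when $\mathbf X=d^4\mathbf I_d$ and $\theta=0$. Since $\pi(\mathbf u_i)\ge1/(ed)$ and $\pi(0)\ge1/4$,

$$
\sum_i\|\mathbf p_i-\mathbf u_i\|^2\le2e\epsilon,\qquad\mathbb E\|d^4\mathbf a\|^2\le8\epsilon d .
$$

Write $\mathbf w^+$ for the entrywise positive part of $\mathbf w$. For small $\epsilon$ and large $d$, some $\mathbf w$ satisfies

$$
\|\mathbf w\|^2\le2d,\qquad\|\mathbf w^+\|^2\ge d/4,\qquad\|d^4\mathbf a\|^2\le d/100 .
$$

Fix this $\mathbf w$ and its estimate $\mathbf a$. Comparing the minimizer for the first design with $\mathbf a$, and applying Jensen's inequality, gives

$$
\mathcal R(\mathbf p_i)-\mathcal R(\mathbf a)\le\tfrac12d^2\|\mathbf u_i-\mathbf a\|^2+\tfrac d2\le2d^2 .
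$$

Put $\mathbf v:=\mathbf w-d^4\mathbf a$. Optimality for the second design means that $d^4\mathbf v\in\partial\mathcal R(\mathbf a)$. Hence

$$
\langle\mathbf v,\mathbf p_i\rangle\le2d^{-2}+\|\mathbf v\|\|\mathbf a\|\le1/d .
$$

Multiplying by $w_i^+$ and summing gives $\langle\mathbf v,\sum_iw_i^+\mathbf p_i\rangle\le2$. But the same inner product is at least

$$
\|\mathbf w^+\|\big(\|\mathbf w^+\|-\|d^4\mathbf a\|-\sqrt{2e\epsilon}\,\|\mathbf v\|\big)\ge d/10
$$

for small $\epsilon$. This is a contradiction.

**Part (b).** Let $k:=\lfloor d^{1/3}\rfloor$, and let the coordinates be $\mathrm{Bernoulli}(1/k)$. Choose one of the following designs with equal probabilities. Both have $k$ rows.

- In design A, each row is $1/k$ times the sum of its own $k^2$ coordinates. Its noiseless value has mean one and variance at most $1/k$, so the total information is at most $1/2$.
- In design B, row $i$ is $L\theta_i$. The common scale $L$ is uniform on $\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$. The information is at most $1+\log k$.

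Let $t^*$ minimize $\rho$. For a given row, let $\tau$ be its value when all its coordinates equal $t^*$. The rows use disjoint coordinates, so the fitted value $\hat y$ satisfies

$$
|y-\hat y|\le|y-\tau|. \tag{10}
$$

If $t^*\le1/(2k)$, then $\tau\in[0,1/2]$ in design A. With probability bounded below, the noiseless value is at least $3/4$ and $y\le0$. Then (10) gives $\hat y\le1/2$, so the total error is $\Omega(k)$.

If $t^*>1/(2k)$, some scale in design B has $\tau=Lt^*\in[1/2,1]$. With probability bounded below, $\theta_i=0$ and $y\ge1$. Then (10) gives $\hat y\ge1/2$. This scale has probability $\Omega(1/\log k)$, so the total error is $\Omega(k/\log k)$. ∎

## G Related work

**Regularizers and Bayes estimators.** Gribonval & Machart (2013) represent the posterior mean as a penalized minimizer, using a design-dependent penalty that generally does not factorize. Liu (2026) shows that sharing one regularizer between two noise levels can force excess risk. Advani & Ganguli (2016), Celentano & Montanari (2022), and Tan, Yang & Rush (2026) study optimal penalties asymptotically, for i.i.d. or rotationally invariant designs. They identify exact limiting risks. The present results give up exact constants, but hold at every finite size and for every design. Zhang, Wainwright & Jordan (2017) exhibit bad *local* minima of separable M-estimators, whereas the lower bounds here concern global minima.

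**Perturb-and-MAP.** With one factor and $\lambda=1$, construction (2) returns an exact posterior sample (Maddison, Tarlow & Minka, 2014; Li & El Gamal, 2018). With several factors it is generally not an exact sampler. The construction and Lemma A.1(b) come from the perturb-and-MAP literature. The contribution here is their statistical analysis, together with a lower bound for all factorized regularizers.

**Oracle inequalities and anti-concentration.** Classical guarantees for penalized likelihood require the penalty to dominate a code length (Barron & Cover, 1991). That route gives Theorem 3.3 and its dependence on $d$. Theorem 3.1 removes this dependence for additive models. Lemmas B.1 and B.2 are in the tradition of the concentration-function inequalities of Halász (1977). Display (5) and Appendix C use offset complexities and symmetrization, as in Liang, Rakhlin & Sridharan (2015).

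## References

- M. Advani and S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. *NeurIPS*, 2016.
- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- S. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. *Random Struct. Algorithms*, 2000.
- M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.
- A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.*, 2008.
- R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? *NeurIPS*, 2013.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.
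- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- G. Leung and A. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 2006.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
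- C. Maddison, D. Tarlow and T. Minka. A* sampling. *NeurIPS*, 2014.
- B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
- G. Papandreou and A. Yuille. Perturb-and-MAP random fields. *ICCV*, 2011.
- B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
- R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.
- Y. Zhang and G. B. Giannakis. Meta-learning priors using unrolled proximal networks. *ICLR*, 2024.
- Y. Zhang, M. Wainwright and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 2017.
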